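# Constant Regret Linear in the Dimension for Representation Selection in Low-rank Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has several correct representations of a low-rank Markov decision process (MDP) can stop incurring regret after finitely many episodes, provided that the optimal policy covers them. Zhang et al. (2021) proved this with the high-probability bound $\tilde O(d_{\min}^2H^5/\Delta)$, where $d_{\min}$ is the smallest dimension in the class, $H$ is the horizon and $\Delta$ is the minimal gap. Under weaker assumptions, we obtain the constant regret
$$\tilde O\big(dH\mathcal V/\Delta+d^2H^5\big),$$
both with high probability and in expectation. Here $d\le d_{\min}$ is the dimension of the function space that the representations share, and $\mathcal V\le H^2$ is a total variance. The bound is logarithmic in the number of actions and does not involve the number of states or representations. A lower bound shows that the leading term is optimal up to logarithmic factors, and that bounded expected regret requires coverage.

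## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on features, and a learner often has more than one valid feature map. Zhang et al. (2021) showed that such a class of representations can be more useful than any one of its members. Their algorithm, ReLEX-UCB, has regret independent of the number of episodes when the members jointly satisfy a coverage condition.

The constant in that guarantee is $\tilde O(d_{\min}^2H^5/\Delta)$. Later work improved the dependence on the horizon in logarithmic regret bounds, but the leading term stayed quadratic in the dimension. The best lower bound for general algorithms is linear in it (Zhang et al., 2026). This leads to our question:

<p align="center"><i>How small can the constant regret of a covering representation class be?</i></p>

We determine its leading term up to logarithmic factors. Our contributions are the following.

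- We propose RIVER, an algorithm whose regret over any number of episodes is $\tilde O(dH\mathcal V/\Delta+d^2H^5)$ under coverage. The leading term is at most $dH^3/\Delta$. This improves on ReLEX-UCB by a factor of at least $dH^2$, and on the best logarithmic bound by a factor of $d$.
- The same bound holds for the expected regret. The algorithm does not need to know the gap, the variance or the coverage.
- We prove an expected regret lower bound $\Omega(dH\mathcal V\Delta^{-1}\log\kappa)$, where $\kappa$ measures coverage. It holds for bilinear MDPs with two actions.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\mathbf x\|_{\mathbf A}=\sqrt{\mathbf x^\top\mathbf A\mathbf x}$ and $[y]_+=\max\{y,0\}$. The projection of $y$ onto $[a,b]$ is $[y]_{[a,b]}$. The letter $c$ denotes an absolute positive constant that may change between occurrences. The notation $\tilde O$ hides logarithmic factors, including $\log|\mathcal A|$. Inequalities between functions hold pointwise.

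## 2 Related Works

**Constant and logarithmic regret.** Papini et al. (2021a) obtained constant regret from sets of representations in linear contextual bandits, and Tirinzoni et al. (2022, 2023) developed that setting further. For MDPs, the closest results are the bound of Zhang et al. (2021) and the concurrent $\tilde O(d^3H^5/\Delta)$ bound of Papini et al. (2021b). Zhang et al. (2024) reached $\tilde O(d^3H^5/\Delta)$ without coverage. These three bounds hold with high probability.

Improving on He et al. (2021), Zhang et al. (2026) proved that LSVI-UCB++ has expected regret $O((d^2H^3/\Delta+d^6H^5)\log^3(dHK))$. They also proved a lower bound $\Omega(dH^3\Delta^{-1}\log K)$, leaving a factor of $d$ open. We close that factor, up to logarithms, when optimal actions are unique and initial states are i.i.d. Zhang et al. (2021) assume both conditions, whereas Zhang et al. (2026) need neither.

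Variance-aware gap-dependent bounds were known for tabular MDPs (Chen et al., 2025), and our $\mathcal V$ is modeled on their conditional total variance. Zhao et al. (2026) give variance-aware bounds for linear MDPs that do not use gaps.

**Techniques.** We build on several existing ideas.

- Replacing a factor of $d$ by $\log|\mathcal A|$ through independent samples goes back to Auer (2002) and Chu et al. (2011).
- Old policies are replayed by Agarwal et al. (2020) and Zanette and Wainwright (2022).
- Reference value functions come from Sidford et al. (2018) and Zhang et al. (2020).
- Our weights and monotone, rarely updated estimates follow Zhou and Gu (2022) and He et al. (2023).
- The induction over phases resembles that of Simchi-Levi and Xu (2022). Stopping at the first suboptimal action appears in Dann et al. (2021) and Zhang et al. (2026).
- Testing before playing greedily is used by Tirinzoni et al. (2022).
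- Our removal of $\log|\mathcal S|$ uses random Bellman operators in the manner of Rust (1997).

The main new step is a contraction between successive phases (Lemmas B.2 and B.3). It makes replay as cheap as the gap allows, without knowing the gap.

## 3 Preliminaries

We consider an episodic MDP $\mathcal M$ with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and horizon $H$. The rewards $r_h\in[0,1]$ are known and the kernels $\mathbb P_h$ are unknown. We write $z=(s,a)$. The mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot|z)$ are $\mathbb P_hf(z)$ and $\mathbb V_hf(z)$. The functions $Q^\pi_h,V^\pi_h,Q^*_h,V^*_h$ have their usual meaning. All value functions and their estimates vanish at step $H+1$.

In episode $k$, the learner chooses a deterministic policy $\pi^k$, and then $s_1^k$ is drawn independently from a distribution $\mu$. Define
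$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a).$$
The following assumption is that of Zhang et al. (2021).

**Assumption 3.1.** At every $(h,s)$, exactly one action $\pi_h^*(s)$ has zero gap. The smallest positive gap is $\Delta$.

Considering step $H$ shows that $\Delta\le1$. The *total variance* is $\mathcal V=\max_{h,s}J_h(s)$, where
$$J_h(s)=\max_\pi\mathbb E_\pi\Big[\sum_{i\ge h}\mathbb V_iV^*_{i+1}(z_i)\,\Big|\,s_h=s\Big].$$
Since $\mathbb P_hV^*_{h+1}(s,a)\le V_h^*(s)\le H$, we have
$$\mathbb V_hV^*_{h+1}(s,a)\le\mathbb P_h\big[(H-V^*_{h+1})^2\big](s,a)-(H-V_h^*(s))^2.\tag{3.1}$$
The right side telescopes in expectation, so $\mathcal V\le H^2$.

**Definition 3.2 (Admissible class).** A known class $\Phi$ of maps $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ is admissible if, for all $\boldsymbol\phi\in\Phi$, $h$ and $s'$, the function $\mathbb P_h(s'|\cdot)$ lies in $\mathcal L_\phi=\{\boldsymbol\phi(\cdot)^\top\boldsymbol\theta:\boldsymbol\theta\in\mathbb R^{d_\phi}\}$. Its *shared space* and *shared dimension* are
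$$\mathcal L=\bigcap_{\boldsymbol\phi\in\Phi}\mathcal L_\phi,\qquad d=\dim\mathcal L.$$

The space $\mathcal L$ contains every $\mathbb P_hf$, and in particular the constants.

**Remark 3.3.** Zhang et al. (2021) require the bilinear form $\mathbb P_h(s'|z)=\boldsymbol\phi(z)^\top\mathbf M_{h,\phi}\boldsymbol\psi(s')$ of Yang and Wang (2020), with $\boldsymbol\psi$ known. This is a special case of Definition 3.2. The number $d$ can be far below $d_{\min}=\min_\phi d_\phi$, for instance when the representations append linearly independent irrelevant coordinates to a common valid map.

## 4 Representation Selection for Online RL

### 4.1 RIVER Algorithm

Our algorithm is *Representation Intersection with Variance-weighted Exploration and Replay* (RIVER).

**Merging the class.** We compute $\mathcal L$ by linear algebra and take a 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008). This gives pairs $z^{(1)},\dots,z^{(d)}$ and a basis $\mathbf x=(x_1,\dots,x_d)$ of $\mathcal L$ such that
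$$|x_i(z)|\le2,\qquad f(z)=\sum_{i=1}^dx_i(z)f(z^{(i)})\quad\text{for all }f\in\mathcal L.\tag{4.1}$$

**Epochs.** Epoch $j$ has budget $N=N_j=2^{2^j}$. Given $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, it uses
$$L=\log\frac{4dHN}{\delta},\quad D=6dH^2L,\quad\lambda=\frac1{dH^2},\quad\beta^2=c_0\big(L+\min\{d,\log|\mathcal A|\}\big).$$

> **Algorithm 1: RIVER**
>
> Set $\hat\pi=\bot$. For $j=1,2,\dots$:
> 1. If $\hat\pi=\bot$, this is a *learning epoch*. Set $Q_h\equiv H-h+1$ and $\bar Q_h=Q_h+16H$. For $n=1,2,4,\dots,N$, set $(Q,\bar Q)\leftarrow\mathrm{Phase}(n,Q,\bar Q)$. Let $\varpi$ be uniform over the $N$ scouting policies of the last phase.
> 2. Otherwise, let $\varpi$ be the point mass at $\hat\pi$.
> 3. Set $\hat\pi\leftarrow\mathrm{Test}(\varpi)$.

**Replay.** A phase plays $n$ *scouting episodes*. For scouting episode $i$ it stores the policy $\pi^i$ and positive weight functions $v_h^i$. Scouting only decides where to collect data. All estimates use new episodes.

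A *batch of rate $p$* goes through the scouting episodes played so far in the phase. For each $i$, independently with probability $p$, it plays a new episode with $\pi^i$. Let $I$ be the set of replayed indices. Let $\tilde z_i$ and $\tilde s_i$ be the step-$h$ pair and the next state in replay $i$. The batch defines
$$\tilde{\mathbf U}_h=\lambda\mathbf I+\sum_{i\in I}\frac{\mathbf x(\tilde z_i)\mathbf x(\tilde z_i)^\top}{p\,v_h^i(\tilde z_i)},\qquad
\hat{\mathbb P}_hf(z)=\mathbf x(z)^\top\tilde{\mathbf U}_h^{-1}\sum_{i\in I}\frac{\mathbf x(\tilde z_i)f(\tilde s_i)}{p\,v_h^i(\tilde z_i)}.$$
Replays are ordinary episodes and count toward the regret.

> **Algorithm 2: Phase$(n,Q,\bar Q)$**
>
> 1. Set $V_h=\max_aQ_h$, $F_h=\bar Q_h-Q_h$, $\mathbf U_h=\lambda\mathbf I$ and $B_h\equiv16H$.
> 2. For $t=1,\dots,n$:
>    - *Update* if $t=1$, or if some $\det\mathbf U_h$ has more than doubled since the last update. For each $h=H,\dots,1$, draw a new batch of rate $1/D$ and set
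> $$\begin{aligned}
> w_h&\leftarrow\beta\|\mathbf x(\cdot)\|_{\mathbf U_h^{-1}},\\
> B_h&\leftarrow\min\{B_h,\ [\hat{\mathbb P}_hW_{h+1}]_++65w_h\},\\
> W_h&\leftarrow\max_a(Q_h+B_h)-V_h,\\
> \hat v_h&\leftarrow\Big[\hat{\mathbb P}_h(V_{h+1}^2)-\big([\hat{\mathbb P}_hV_{h+1}]_{[0,H]}\big)^2\Big]_{[0,H^2]},\\
> v_h&\leftarrow1/N+\hat v_h+D\,(16HB_h+HF_h+Hw_h+w_h^2).
> \end{aligned}$$
>    - *Scout* with a policy $\pi^t$ that is greedy for $Q+B$, and store $\pi^t$ and $v^t=v$. For each visited pair $z_h$, add $\mathbf x(z_h)\mathbf x(z_h)^\top/v_h(z_h)$ to $\mathbf U_h$.
> 3. Draw one batch of rate $1$, and call its estimators $\hat{\mathbb P}^\circ_h$.
> 4. For each $h=H,\dots,1$, draw a new batch of rate $1/D$ and set
> $$Q_h^+=\big[r_h+\hat{\mathbb P}_h^\circ V_{h+1}-\hat{\mathbb P}_h(V_{h+1}-V_{h+1}^+)+2w_h\big]_{[0,Q_h]},\qquad V_h^+=\max_aQ_h^+.$$
> 5. Return $Q^+$ and $\bar Q^+=Q+B$.

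The reference $V$ is fixed during a phase, so one full batch serves all $H$ steps. The targets $W$ and $V-V^+$ are smaller, so thin batches suffice for them. The scouting bonus $65w$ is much larger than the final bonus $2w$. This makes the error inherited by the next phase contract.

**Testing.** The procedure $\mathrm{Test}(\varpi)$ works backward from $h=H$. For step $h$ it plays $\lfloor N/H\rfloor$ new episodes, with policies drawn independently from $\varpi$. Let $\boldsymbol\Sigma_h=\sum\mathbf x(z_h)\mathbf x(z_h)^\top$, summed over these episodes. If $\boldsymbol\Sigma_h$ is singular, the test returns $\bot$. Otherwise it sets
$$\hat Q_h=\Big[r_h+\mathbf x(\cdot)^\top\boldsymbol\Sigma_h^{-1}\sum\mathbf x(z_h)\max_a\hat Q_{h+1}(s_{h+1},a)\Big]_{[0,H]}.$$
Put $\varepsilon=\sum_h8dH\sqrt{L/\lambda_{\min}(\boldsymbol\Sigma_h)}$. If at every $(h,s)$ the greedy action of $\hat Q$ beats all others by more than $2\varepsilon$, the test returns the greedy policy. Otherwise it returns $\bot$.

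Like ReLEX-UCB, RIVER runs in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$, $\sum_\phi d_\phi$ and $K$.

### 4.2 Constant Regret Bounds

We measure coverage on the shared space only.

**Definition 4.1.** The *coverage coefficient* $\kappa$ is the least number such that
$$\|f\|_\infty^2\le\kappa\,\mathbb E_{\pi^*}[f(z_h)^2]\qquad\text{for all }f\in\mathcal L,\ h\in[H].$$
If there is no such number, $\kappa=\infty$.

**Remark 4.2.** Let $\boldsymbol\Lambda_{h,\phi}=\mathbb E_{\pi^*}[\boldsymbol\phi(z_h)\boldsymbol\phi(z_h)^\top]$, with nonzero eigenvalues at least $\sigma_\phi$, and let $\|\boldsymbol\phi\|_2^2\le C_\phi d_\phi$. Zhang et al. (2021) assume that for each $(z,h)$, some $\boldsymbol\phi\in\Phi$ has $\boldsymbol\phi(z)\in\mathrm{Im}(\boldsymbol\Lambda_{h,\phi})$. Writing $f\in\mathcal L$ as $\boldsymbol\phi^\top\boldsymbol\theta$ for this $\boldsymbol\phi$ gives
$$f(z)^2\le\|\boldsymbol\phi(z)\|^2_{\boldsymbol\Lambda_{h,\phi}^\dagger}\|\boldsymbol\theta\|^2_{\boldsymbol\Lambda_{h,\phi}}\le\frac{C_\phi d_\phi}{\sigma_\phi}\,\mathbb E_{\pi^*}[f(z_h)^2].$$
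So their assumption implies $\kappa\le\max_\phi C_\phi d_\phi/\sigma_\phi$.

**Theorem 4.3.** Let $\Phi$ be admissible and let Assumption 3.1 hold. There is a threshold
$$k^*=\mathrm{poly}\big(\kappa,d,H,\Delta^{-1},\log(1/\delta)\big),$$
with $k^*=\infty$ if $\kappa=\infty$, for which the following holds. Put $\tilde K=\min\{K,k^*\}$ and $\tilde L=\log(4dH\tilde K/\delta)$. With probability at least $1-\delta$, for all $K\ge1$, RIVER satisfies
$$\mathrm{Regret}(K)\le c\,\big(\tilde L+\min\{d,\log|\mathcal A|\}\big)\,\tilde L^2\left(\frac{dH\mathcal V}{\Delta}+d^2H^5\tilde L\right).$$
The same bound holds for $\mathbb E[\mathrm{Regret}(K)]$, for every $K$.

**Remark 4.4.** Theorem 4.3 applies whenever the main theorem of Zhang et al. (2021) does. Since $\Delta\le1$ and $d\le d_{\min}$, the whole bound is smaller than theirs by a factor of at least $\min\{dH^2,1/\Delta\}$, up to logarithms. It removes their $\log|\Phi|$ factor and their regularity constants for $\boldsymbol\psi$. It has up to two more logarithmic factors and depends on $\log|\mathcal A|$.

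**Remark 4.5.** Without coverage, the bound is polylogarithmic in $K$ and its leading term is still linear in $d$. In that case the high-probability bound of Zhang et al. (2024), which does not grow with $K$, is eventually smaller.

### 4.3 Lower Bound

**Theorem 4.6.** Let $d,H\ge4$, $\Delta\in(0,1/16]$, $\bar{\mathcal V}\in[1,H^2]$ and $\bar\kappa\ge(24dH)^8$. There is a finite family of bilinear MDPs with two actions and a common $d$-dimensional representation such that:

1. Each member satisfies Assumption 3.1 with gap $\Delta$, and has $\mathcal V\le\bar{\mathcal V}$ and $\kappa\le\bar\kappa$.
2. For every algorithm, some member has
$$\mathbb E[\mathrm{Regret}(K)]\ge c\,\frac{dH\bar{\mathcal V}}{\Delta}\log\bar\kappa\qquad\text{for all }K\ge\sqrt{\bar\kappa}\,\bar{\mathcal V}/\Delta^2.$$

**Remark 4.7.** The expected regret in Theorem 4.3 is therefore minimax optimal up to logarithms when $\Delta\le\mathcal V/(dH^4)$, within this parameter range. Letting $\bar\kappa$ grow shows that no bound on the expected regret can be free of both $K$ and $\kappa$.

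## 5 Conclusion and Future Work

We have shown that the constant regret of a covering representation class has leading term $dH\mathcal V/\Delta$, up to logarithms, where $d$ is the shared dimension. We do not claim that the additive term $d^2H^5$ or the logarithmic powers are optimal. Our proof uses unique optimal actions and i.i.d. initial states, and we leave the rate without these conditions open.

## Appendix A: Proof of Theorem 4.3

The *cost* of an episode is $\sum_h\mathrm{gap}_h(z_h)\in[0,H^2]$. By the Bellman equations, its mean given the policy $\pi$ and the initial state is $(V_1^*-V_1^\pi)(s_1)$. We write $\mathrm{reg}(\pi)$ for its mean given $\pi$ alone.

We begin with some deterministic bounds. Note that $L\ge\log16$. Since $v\ge1/N$ and $\|\mathbf x\|_2^2\le4d$,
$$\log\det(\mathbf U_h/\lambda)\le d\log(1+4dH^2N^2)\le2dL.\tag{A.1}$$
A phase therefore has at most $1+3dHL$ updates and at most $D$ batches of rate $1/D$. An epoch has at most $T=2N(D+3)$ episodes, and its total cost is at most $H^2T\le e^{5L}$.

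An epoch also has at least $N/2$ episodes, unless it starts with $\hat\pi\ne\bot$ and its test stops at a singular matrix. In that case the next epoch is a learning epoch. So of any two consecutive epochs, at least one has at least half its budget in episodes.

The first lemma is a standard martingale inequality.

**Lemma A.1.** Let $Y_i\in[0,b]$ be adapted, with conditional means $m_i$, and let $\gamma>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\gamma}$:
$$\sum_{i\le t}Y_i\le2\sum_{i\le t}m_i+b\gamma,\qquad\sum_{i\le t}m_i\le2\sum_{i\le t}Y_i+2b\gamma.$$

The next two lemmas hold conditionally on the history before the epoch. The first controls learning and does not use coverage.

**Lemma A.2.** With probability at least $1-e^{-25L}$, the cost of a learning epoch, including its test, is at most
$$R(N)=c\,\beta^2L\log N\,\big(dH\mathcal V/\Delta+d^2H^5L\big).$$

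**Lemma A.3.**

1. With probability at least $1-e^{-25L}$, the test returns $\bot$ or $\pi^*$.
2. Suppose the epoch starts with $\hat\pi\in\{\bot,\pi^*\}$, and $N\ge c\kappa d^3H^5L^4/\Delta^2$ for a large enough $c$. Then the test returns $\pi^*$ with probability at least $1-4e^{-25L}$.

**Proof of Theorem 4.3.** Choose $k^*\ge4$ such that every $N\ge k^*$ meets the condition in Lemma A.3(2). It can be taken polynomial in the stated parameters. Let $L_j$ be the value of $L$ in epoch $j$. Let $\mathcal F_j$ be the event that an applicable conclusion of Lemma A.2 or A.3 fails in that epoch. Then $\Pr(\mathcal F_j)\le6e^{-25L_j}$. Put $\mathcal F_j=\emptyset$ for $j\le0$.

Suppose that none of $\mathcal F_{j-2},\mathcal F_{j-1},\mathcal F_j$ occurs. Then epoch $j$ starts with $\hat\pi\in\{\bot,\pi^*\}$, so it costs at most $R(N_j)$. If $j\ge2$, epoch $j-1$ starts in the same way. If also $N_{j-1}\ge k^*$, that epoch returns $\pi^*$, and epoch $j$ costs nothing.

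For $j\ge3$, at least $N_{j-2}/2=N_j^{1/4}/2$ episodes precede epoch $j$. So only epochs with $N_j\le16K^4$ meet the first $K$ episodes. Since $L_{j+2}\le4L_j$, the cost of these episodes is always at most
$$\sum_{j:\,N_j\le16\tilde K^4}R(N_j)+\sum_{j\ge1}3e^{20L_j}\mathbf 1\{\mathcal F_j\}.$$

In the first sum, $L_j\le4\tilde L$ and $\sum_j\log N_j\le c\tilde L$. This gives the expression in the theorem. The second sum has expectation at most $18\sum_je^{-5L_j}\le1$. Expected cost equals expected regret, so the bound in expectation follows.

With probability at least $1-\delta/2$, no $\mathcal F_j$ occurs. By Lemma A.1, with probability at least $1-\delta/2$, the regret is at all times at most twice the cumulative cost plus $2H^2\log(2/\delta)$. Together these give the high-probability bound. ∎

## Appendix B: Proof of Lemmas in Appendix A

We use the matrix Chernoff inequality (Tropp, 2012). If $\mathbf X_i$ are independent $d\times d$ matrices with $\mathbf 0\preceq\mathbf X_i\preceq b\mathbf I$ and $\sum_i\mathbb E\mathbf X_i\succeq a\mathbf I$, then
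$$\Pr\Big(\lambda_{\min}\Big(\sum_i\mathbf X_i\Big)<a/2\Big)\le d\,e^{-a/(8b)}.$$

### B.1 Proof of Lemma A.1

On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum_{i\le t}(Y_i-2m_i)/b)$ and $\exp(\sum_{i\le t}(m_i/2-Y_i)/b)$ are nonnegative supermartingales. Ville's maximal inequality gives both claims. ∎

### B.2 Proof of Lemma A.2

We first reduce to few states. Call an MDP with the same $\mathcal S,\mathcal A,r$ *sparse* if:

- its functions $\mathbb P_h(s'|\cdot)$ lie in $\mathcal L$;
- its initial law and all its kernels are supported on one set of at most $e^{c_1L}$ states.

Here $c_1$ is an absolute constant that does not depend on $c_0$. When we analyze a run in a sparse MDP, all notation refers to that MDP, and pointwise statements are restricted to its supporting set.

**Lemma B.1.** Let $\zeta=e^{-26L}$. For a suitable $c_1$, there is a set $\mathfrak M$ of sparse MDPs, each satisfying $\max_h\|\tilde Q_h^*-Q_h^*\|_\infty\le\zeta$ and $\tilde{\mathcal V}\le\mathcal V+\zeta$, such that every event $E$ determined by the trajectories and random choices of a learning epoch satisfies
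$$\Pr\nolimits_{\mathcal M}(E)\le2\sup_{\tilde{\mathcal M}\in\mathfrak M}\Pr\nolimits_{\tilde{\mathcal M}}(E)+\zeta.$$

Next we state the invariant passed between phases. Given $(Q,\bar Q)$, put $V=\max_aQ$, $\bar V=\max_a\bar Q$ and
$$G_h^\pi(s)=\mathbb E_\pi\Big[\sum_{i\ge h}\big(V_i(s_i)-Q_i(z_i)\big)\,\Big|\,s_h=s\Big].$$
The pair is *valid* if $0\le Q_h\le\min\{H,\bar Q_h\}$ and, for all $h$ and $\pi$,
$$Q_h\ge r_h+\mathbb P_hV_{h+1},\qquad\bar Q_h\ge r_h+\mathbb P_h\bar V_{h+1},\tag{B.1}$$
$$Q_h-Q_h^\pi\le\tfrac1{16}(\bar Q_h-Q_h^\pi)+\mathbb P_hG^\pi_{h+1}.\tag{B.2}$$

Condition (B.1) implies $Q\ge Q^*$. Evaluating (B.2) at $a=\pi_h(s)$ gives
$$V_h-V_h^\pi\le\tfrac1{16}(\bar V_h-V_h^\pi)+G_h^\pi.\tag{B.3}$$
If $\pi$ is greedy for $Q$, then $G^\pi=0$, so (B.2) gives $Q\le\frac1{16}\bar Q+\frac{15}{16}Q^*$. Hence
$$\mathbb P_h(V_{h+1}-V_{h+1}^*)\le Q_h-Q_h^*\le\bar Q_h-Q_h=F_h.\tag{B.4}$$

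A superscript $t$ marks the quantity in force when scouting episode $t$ is played. Define
$$\bar w_h^t=\min\{w_h^t,H\},\qquad\ell_t=\mathbb E_{\pi^t}\sum_h\frac{w_h^t(z_h)^2}{v_h^t(z_h)}.$$
Here and below, $\mathbb E_\pi$ averages over a new trajectory, with all computed functions held fixed.

**Lemma B.2.** In a sparse MDP, the following holds with probability at least $1-e^{-27L}$. In every phase of the epoch, the input and output pairs are valid, and for all $t$ and $h$,
$$\min\{16H,\ \mathbb P_hW^t_{h+1}+64w_h^t\}\le B_h^t\le\mathbb P_hW_{h+1}^t+66\bar w_h^t,\tag{B.5}$$
$$|\hat v_h^t-\mathbb V_hV_{h+1}|\le DH\bar w_h^t.\tag{B.6}$$
Moreover, every phase satisfies
$$\sum_{t=1}^n\ell_t\le c\beta^2dHL.\tag{B.7}$$

The last lemma is deterministic.

**Lemma B.3.** Suppose the conclusions of Lemma B.2 hold. Let $\pi^*$ be an optimal policy, and let $\epsilon,\rho\ge0$ be such that every action other than $\pi^*_h(s)$ has gap at least $\epsilon$, and $\mathcal V\le\rho\epsilon+1/N$. Then every phase satisfies
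$$\sum_{t=1}^n\mathrm{reg}(\pi^t)\le c\beta^2dHL\,(\rho+DH^2).$$

**Proof of Lemma A.2.** Put $\rho=\mathcal V/\Delta$. If $\rho>e^{5L}$, the deterministic bound on the cost proves the claim. Otherwise fix $\tilde{\mathcal M}\in\mathfrak M$ and put $\epsilon=[\Delta-2\zeta]_+$.

The gap condition of Lemma B.3 holds in $\tilde{\mathcal M}$. It is vacuous if $\epsilon=0$, and otherwise follows from $\|\tilde Q^*-Q^*\|_\infty\le\zeta$. The variance condition holds because
$$\tilde{\mathcal V}\le\rho\Delta+\zeta\le\rho\epsilon+(2\rho+1)\zeta\le\rho\epsilon+1/N.$$

Run the epoch in $\tilde{\mathcal M}$, and treat a skipped replay as an episode of cost zero. A replay opportunity of rate $p$ for $\pi^i$ then has conditional mean cost $p\,\mathrm{reg}(\pi^i)$. The rates in a phase sum to at most $2$, and the test plays at most $N$ episodes from $\varpi$. So the conditional mean costs sum to at most four times the total of $\mathrm{reg}(\pi^t)$ over all scouting episodes.

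There are $1+\log_2N$ phases. By Lemmas B.2 and B.3, and Lemma A.1 with $\gamma=27L$, the cost is at most $c\beta^2dHL(\rho+DH^2)\log N$, except with probability $e^{-26L}$. Measuring cost with the gaps of $\mathcal M$ changes it by at most $2\zeta HT\le1$.

Lemma B.1 now bounds the failure probability in $\mathcal M$ by $3e^{-26L}\le e^{-25L}$. Substituting $D=6dH^2L$ finishes the proof. ∎

### B.3 Proof of Lemma A.3

**Part 1.** Fix $h$. Condition on $\hat Q_{h+1}$ and on the step-$h$ pairs that form $\boldsymbol\Sigma_h$, and suppose this matrix is invertible. Each coordinate of the least-squares error is a weighted sum of independent centered variables of range $H$. The squared weights sum to at most $1/\lambda_{\min}(\boldsymbol\Sigma_h)$.

By Hoeffding's inequality, the coordinate exceeds $4H\sqrt{L/\lambda_{\min}(\boldsymbol\Sigma_h)}$ in absolute value with probability at most $2e^{-32L}$. Take a union bound over the $dH$ coordinates and use $\|\mathbf x\|_1\le2d$. Except with probability $e^{-25L}$, backward induction shows that a completed test has $\|\hat Q_h-Q_h^*\|_\infty\le\varepsilon$ for all $h$.

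On this event, any returned policy is $\pi^*$. Moreover, the test does return $\pi^*$ if all $\boldsymbol\Sigma_h$ are invertible and $\varepsilon<\Delta/4$.

**Part 2.** Let $q$ be the probability that an episode drawn from $\varpi$ contains a suboptimal action. If $\hat\pi=\pi^*$, then $q=0$. In a learning epoch, Lemmas A.1 and A.2 show that, except with probability $2e^{-25L}$, the last phase satisfies
$$N\Delta q\le\sum_{t=1}^N\mathrm{reg}(\pi^t)\le2R(N)+50H^2L\le cd^3H^5L^4/\Delta.$$
The condition on $N$ then gives $q\le1/(2\kappa)$.

Couple the episode with an optimal one until its first suboptimal action. For $f=\mathbf x^\top\mathbf u$ this yields
$$\mathbb E_\varpi f(z_h)^2\ge\mathbb E_{\pi^*}f(z_h)^2-q\|f\|_\infty^2\ge\frac{\|f\|_\infty^2}{2\kappa}\ge\frac{\|\mathbf u\|_2^2}{2\kappa d},$$
where the last step uses $u_i=f(z^{(i)})$.

Put $m=\lfloor N/H\rfloor$. Matrix Chernoff gives $\lambda_{\min}(\boldsymbol\Sigma_h)\ge m/(4\kappa d)$ for all $h$, except with probability $dHe^{-m/(64\kappa d^2)}\le e^{-25L}$. Then $\varepsilon\le16dH^2\sqrt{\kappa dL/m}<\Delta/4$, and Part 1 completes the proof. ∎

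## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Write $\mathbb P_0(\cdot|z)=\mu$. An epoch draws at most $T'=T(H+1)$ states. Put $\eta=\zeta/(32H^4T')$.

**Construction.** For $h=0,\dots,H$, let $\nu_h=\frac1d\sum_i\mathbb P_h(\cdot|z^{(i)})$. By (4.1), $\mathbb P_h(\cdot|z)\le2d\,\nu_h$. Draw $y_{h,1},\dots,y_{h,m}$ independently from $\nu_h$, and define the nonnegative measures
$$\mathbb K_h(s'|z)=\frac{1-\eta}{m}\sum_{l=1}^m\mathbf 1\{y_{h,l}=s'\}\frac{\mathbb P_h(y_{h,l}|z)}{\nu_h(y_{h,l})}.$$
Each $\mathbb K_h(s'|\cdot)$ lies in $\mathcal L$, and each $\mathbb K_h(\cdot|z)$ has mass at most $2d$.

Consider the four $[0,1]$-valued functions $1$, $V^*_{h+1}/H$, $(V^*_{h+1}/H)^2$ and $J_{h+1}/H^2$. Let $\mathcal H$ be the event that $|\mathbb K_hf-(1-\eta)\mathbb P_hf|\le\eta/(2d)$ at every $z^{(i)}$, for all $h$ and these four $f$. Hoeffding's inequality gives
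$$\Pr(\mathcal H^c)\le8d(H+1)e^{-m\eta^2/(2d^4)}.$$
Choose $m\ge4T'^2$ such that $2(2d)^{T'}\Pr(\mathcal H^c)\le\zeta$. A value polynomial in $d,H,T',1/\zeta$ suffices, so $\log m\le cL$.

On $\mathcal H$, (4.1) gives $|\mathbb K_hf-(1-\eta)\mathbb P_hf|\le\eta$ at every $z$. In particular, $\mathbb K_h(\cdot|z)$ has mass in $[1-2\eta,1]$. Put the missing mass on one fixed state to obtain a kernel $\tilde{\mathbb P}_h$. Since $\mathcal L$ contains the constants, this defines a sparse MDP. Let $\mathfrak M$ consist of all MDPs obtained in this way.

**Values and variance.** The four functions satisfy $|\tilde{\mathbb P}_hf-\mathbb P_hf|\le4\eta$. Backward induction gives $\|\tilde Q_h^*-Q_h^*\|_\infty\le4\eta H^2\le\zeta$. It follows that
$$|\tilde{\mathbb V}_h\tilde V^*_{h+1}-\mathbb V_hV^*_{h+1}|\le16\eta H^3+12\eta H^2.$$
Since $J_h=\max_a(\mathbb V_hV^*_{h+1}+\mathbb P_hJ_{h+1})$, we obtain
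$$\tilde{\mathbb V}_h\tilde V^*_{h+1}+\tilde{\mathbb P}_hJ_{h+1}\le J_h+32\eta H^3.$$
A second backward induction gives $\tilde{\mathcal V}\le\mathcal V+32\eta H^4\le\mathcal V+\zeta$.

**Change of measure.** A transcript $\omega$ has probability $a(\omega)\prod_i\mathbb P_{h_i}(s_i'|z_i)$, where $a(\omega)$ accounts for the algorithm's random choices. Let $\Pi(\omega)$ be the same expression with $\mathbb K$ in place of $\mathbb P$. Expand the product and keep only the terms whose sample indices $l$ are all distinct. By independence,
$$\mathbb E\,\Pi(\omega)\ge(1-\eta)^{T'}(1-T'/m)^{T'}\Pr\nolimits_{\mathcal M}(\omega)\ge\tfrac12\Pr\nolimits_{\mathcal M}(\omega).$$
On $\mathcal H$ we have $\Pi(\omega)\le\Pr_{\tilde{\mathcal M}}(\omega)$. In all cases $\sum_\omega\Pi(\omega)\le(2d)^{T'}$. Summing over $\omega\in E$ and splitting the expectation according to $\mathcal H$ proves the lemma. ∎

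### C.2 Proof of Lemma B.2

By construction, $F\ge0$ and $0\le B^t,W^t\le16H$. The functions $B^t$, $W^t$ and $w^t$ are nonincreasing in $t$. Between updates, $\mathbf U_h$ increases and its determinant at most doubles, so the matrix itself at most doubles. Hence
$$\beta\|\mathbf x\|_{(\mathbf U_h^t)^{-1}}\le w_h^t\le\sqrt2\beta\|\mathbf x\|_{(\mathbf U_h^t)^{-1}}.\tag{C.1}$$
Since $v\ge Dw^2$ and $v\ge DHw$, at every pair we have
$$\frac{\mathbf x\mathbf x^\top}{v_h^i}\preceq\frac{\mathbf U_h^i}{D\beta^2},\qquad\frac{\|\mathbf x\|_{(\mathbf U_h^i)^{-1}}}{v_h^i}\le\frac1{DH\beta}.\tag{C.2}$$
For $t\le n+1$, let $\bar{\mathbf U}_h^t=\lambda\mathbf I+\sum_{i<t}\mathbb E_{\pi^i}[\mathbf x(z_h)\mathbf x(z_h)^\top/v_h^i(z_h)]$. We need two concentration lemmas.

**Lemma C.1.** Fix a phase and a step $h$. With probability at least $1-e^{-31L}$, we have $\mathbf U_h^t\preceq4\bar{\mathbf U}_h^t$ for all $t\le n+1$.

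*Proof.* Both matrices lie between $\lambda\mathbf I$ and $e^{2L}\mathbf I$. Take an $e^{-L}/10$-net of the ball of radius $\lambda^{-1/2}$, with at most $e^{4dL}$ points. Put $b=2/(D\beta^2)$, and let $z_h^i$ be the step-$h$ pair of scouting episode $i$. By Lemma A.1 and a union bound, with the stated probability all net points $\mathbf u$ and all $t$ satisfy
$$\lambda\|\mathbf u\|_2^2+\sum_{i<t}\min\Big\{b,\frac{(\mathbf u^\top\mathbf x(z_h^i))^2}{v_h^i(z_h^i)}\Big\}\le2\|\mathbf u\|^2_{\bar{\mathbf U}_h^t}+40dLb.$$
For large $c_0$, the last term is at most $0.09$.

Let $\|\mathbf u_0\|_{\mathbf U_h^t}=1$. Some net point $\mathbf u$ is within $0.1$ of $\mathbf u_0$ in both matrix norms, so $\|\mathbf u\|^2_{\mathbf U_h^t}\in[0.81,1.21]$. By (C.2), the truncation at $b$ is inactive, and the left side above equals $\|\mathbf u\|^2_{\mathbf U_h^t}$. Thus $\|\mathbf u\|_{\bar{\mathbf U}_h^t}\ge0.6$, and so $\|\mathbf u_0\|_{\bar{\mathbf U}_h^t}\ge0.5$. ∎

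**Lemma C.2.** Condition on the history before a batch of rate $p\ge1/D$ over the indices $i<t$. Let $f:\mathcal S\to[0,16H]$ be determined by this history, and let $\alpha\ge1$. Suppose that $\mathbf U_h^t\preceq4\bar{\mathbf U}_h^t$, and that $\mathbb V_hf\le\alpha^2p\,v_h^i$ for all $i<t$. Then, with probability at least $1-e^{-31L}$,
$$|\hat{\mathbb P}_hf-\mathbb P_hf|\le\alpha\beta\|\mathbf x\|_{(\mathbf U_h^t)^{-1}}.$$

*Proof.* We drop the index $h$. The matrix $\tilde{\mathbf U}$ has mean $\bar{\mathbf U}^t$. By (C.2), its independent random summands are at most $4\bar{\mathbf U}^t/\beta^2$. Split $\lambda\mathbf I$ into deterministic pieces that obey the same bound. Matrix Chernoff, after normalizing by $\bar{\mathbf U}^t$, gives
$$\tilde{\mathbf U}\succeq\bar{\mathbf U}^t/2\succeq\mathbf U^t/8,$$
except with probability $de^{-\beta^2/32}$.

Condition on values of $I$ and $(\tilde z_i)$ for which this holds. The next states remain independent. Write $\mathbb Pf=\mathbf x^\top\boldsymbol\theta$. By (4.1), $\sqrt\lambda\|\boldsymbol\theta\|_2\le16$. The estimation error is $\mathbf x^\top\tilde{\mathbf U}^{-1}(\mathbf n-\lambda\boldsymbol\theta)$, where
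$$\mathbf n=\sum_{i\in I}\frac{\mathbf x(\tilde z_i)\,\big(f(\tilde s_i)-\mathbb Pf(\tilde z_i)\big)}{p\,v^i(\tilde z_i)}.$$

Fix a unit vector $\mathbf u$. By hypothesis, $\mathbf u^\top\tilde{\mathbf U}^{-1/2}\mathbf n$ has variance at most
$$\alpha^2\sum_{i\in I}\frac{\big(\mathbf u^\top\tilde{\mathbf U}^{-1/2}\mathbf x(\tilde z_i)\big)^2}{p\,v^i(\tilde z_i)}\le\alpha^2.$$
By (C.2), each of its summands is at most $16\sqrt8/\beta$ in absolute value. Bernstein's inequality gives
$$\Pr\big(|\mathbf u^\top\tilde{\mathbf U}^{-1/2}\mathbf n|>\alpha\beta/12\big)\le2e^{-\beta^2/720}.$$

Take a union bound over the smaller of two sets of directions:

- the normalized vectors $\tilde{\mathbf U}^{-1/2}\mathbf x(z)$ on the supporting set, of which there are at most $e^{c_1L}|\mathcal A|$;
- a $1/2$-net of the unit sphere with at most $5^d$ points, which loses a factor of $2$.

For large $c_0$, the total failure probability is at most $e^{-31L}$, and $\beta\ge96$. The error is then at most
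$$(\alpha\beta/6+16)\|\mathbf x\|_{\tilde{\mathbf U}^{-1}}\le\tfrac{\sqrt8}{3}\alpha\beta\|\mathbf x\|_{(\mathbf U^t)^{-1}}.\qquad∎$$

**Proof of Lemma B.2.** We start with (B.7). The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that if $\mathbf U^{t+1}=\mathbf U^t+\mathbf y_t\mathbf y_t^\top$, then
$$\sum_{t\le n}\min\{1,\|\mathbf y_t\|^2_{(\mathbf U^t)^{-1}}\}\le2\log\frac{\det\mathbf U^{n+1}}{\det\mathbf U^1}.$$
Together with (A.1), (C.1) and (C.2), it bounds the sum of $w^2/v$ along the scouting trajectories of a phase by $8\beta^2dHL$. Each episode contributes at most $H/D\le1$. So Lemma A.1 gives (B.7), except with probability $e^{-31L}$.

We assume this event in every phase, and the event of Lemma C.1 in every phase and step. We also assume the conclusion of Lemma C.2 for each regression below whenever its hypotheses hold. There are fewer than $e^{4L}$ such events, so all of them hold with probability at least $1-e^{-27L}$. The rest is an induction in the order of computation.

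**Initial pair.** The range conditions and (B.1) are immediate. Condition (B.2) holds because $Q-Q^\pi\le H\le(\bar Q-Q^\pi)/16$.

**Updates.** Suppose the input is valid, and that (B.5) and (B.6) hold for all $i<t$. Consider an update at time $t$. By (B.5), $B_h^i\ge\mathbb P_hW^i_{h+1}$, so
$$\mathbb V_hW^t_{h+1}\le16H\,\mathbb P_hW^i_{h+1}\le16HB_h^i\le v_h^i/D.$$
Lemma C.2 with $\alpha=1$ gives $|\hat{\mathbb P}_hW^t_{h+1}-\mathbb P_hW^t_{h+1}|\le w_h^t$. The new candidate for $B_h$ therefore exceeds $\mathbb P_hW^t_{h+1}$ by between $64w_h^t$ and $66w_h^t$. The previous value of $B_h$ obeys the lower bound in (B.5) by monotonicity of $W$ and $w$. Together with $B_h\le16H$, this proves (B.5).

By (B.6), $\mathbb V_hV_{h+1}\le v_h^i$. The same bound holds for $V_{h+1}^2/(2H)$, because $y\mapsto y^2/(2H)$ is 1-Lipschitz on $[0,H]$. Apply Lemma C.2 to both targets with $\alpha=\sqrt D$. Since $D\ge16$,
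$$|\hat v_h^t-\mathbb V_hV_{h+1}|\le\min\{H^2,\ 4H\sqrt D\,w_h^t\}\le DH\bar w_h^t.$$
This is (B.6). Between updates, none of these functions changes.

**Output.** Write $B,W,w$ for the values at $t=n$. Suppose that $V^*_{h+1}\le V^+_{h+1}\le V_{h+1}$. By (B.4),
$$\mathbb V_h(V_{h+1}-V^+_{h+1})\le HF_h\le v_h^i/D.$$
Since also $\mathbb V_hV_{h+1}\le v_h^i$, Lemma C.2 applies with $\alpha=1$ to both regressions in Step 4. Each has error at most $w_h$. Using $Q_h\ge r_h+\mathbb P_hV^+_{h+1}$ to handle the clipping, we get
$$0\le Q_h^+-r_h-\mathbb P_hV^+_{h+1}\le4w_h.\tag{C.3}$$
Hence $V_h^*\le V_h^+\le V_h$, and the backward induction continues.

We have $\bar V^+=V+W$ and $B_h\ge\mathbb P_hW_{h+1}$. So the output satisfies (B.1), and the range conditions hold by construction.

It remains to prove (B.2) for the output, again by backward induction. Let $G^{+,\pi}$ be defined from $Q^+$.

If $B_h(z)=16H$, then at $z$ we have $Q_h^+-Q_h^\pi\le H\le(\bar Q_h^+-Q_h^\pi)/16$, which suffices.

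Otherwise, (B.1) and (B.5) give $\bar Q_h^+\ge r_h+\mathbb P_h\bar V^+_{h+1}+64w_h$ at $z$. Combining this with (C.3) and with (B.3) for the output at step $h+1$,
$$\begin{aligned}
Q_h^+-Q_h^\pi&\le4w_h+\mathbb P_h(V_{h+1}^+-V_{h+1}^\pi)\\
&\le\tfrac1{16}\big(\bar Q_h^+-r_h-\mathbb P_h\bar V_{h+1}^+\big)+\tfrac1{16}\mathbb P_h(\bar V_{h+1}^+-V_{h+1}^\pi)+\mathbb P_hG_{h+1}^{+,\pi}\\
&=\tfrac1{16}(\bar Q_h^+-Q_h^\pi)+\mathbb P_hG_{h+1}^{+,\pi}.\qquad∎
\end{aligned}$$

### C.3 Proof of Lemma B.3

Fix a phase, and define
$$\Gamma=\bar V-V^*,\qquad\Gamma^+=\bar V^+-V^*,\qquad X^t=V+W^t-V^{\pi^t},$$
$$Y_h^t(s)=\mathbb E_{\pi^t}\Big[\sum_{i\ge h}\bar w_i^t(z_i)\,\Big|\,s_h=s\Big].$$
All these functions are nonnegative. Since $W^t\ge W^n$,
$$X^t\ge\Gamma^++(V^*-V^{\pi^t}).\tag{C.4}$$
By (B.1), the process $(\bar V_h-V_h^\pi)(s_h)$ is a supermartingale under each policy $\pi$. In particular, $\Gamma_h(s_h)$ is a supermartingale under $\pi^*$, and so is $\Gamma_h^+(s_h)$.

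**Step 1: a pointwise error bound.** At $a=\pi_h^t(s)$, greediness gives $W_h^t+V_h-Q_h=B_h^t$. Backward induction with (B.5) yields
$$W_h^t+G_h^{\pi^t}\le66Y_h^t,\qquad B_h^t(s,\pi_h^t(s))\le66Y_h^t(s).\tag{C.5}$$
Combining the first inequality with (B.3),
$$X^t\le66Y^t+\tfrac1{16}(\bar V-V^{\pi^t}).\tag{C.6}$$

**Step 2: stopping at the first large error.** For a sequence of functions $f=(f_h)$, let $\tau(f)$ be the first $h\le H$ with $f_h(s_h)\ge\epsilon$, or $H+1$ if there is none. Put $\tau=\tau(X^t)$.

Before $\tau$, the action of $\pi^t$ has gap at most $V^*-V^{\pi^t}\le X^t<\epsilon$, so it equals the action of $\pi^*$. Hence $(\tau,s_\tau)$ has the same law under both policies. Define
$$\xi_t=\mathbb E\,X^t_\tau(s_\tau),\qquad y_t=\mathbb E\,Y^t_\tau(s_\tau),\qquad Z=\mathbb E_{\pi^*}\Gamma_{\tau(\Gamma)}(s_{\tau(\Gamma)}),$$
and define $Z^+$ from $\Gamma^+$ in the same way. We claim that
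$$\mathrm{reg}(\pi^t)\le\xi_t,\qquad\epsilon\Pr(\tau\le H)\le\xi_t,\qquad Z^+\le\xi_t.\tag{C.7}$$
The first holds by (C.4), because no cost is incurred before $\tau$. The second follows from the definition of $\tau$. For the third, (C.4) gives $\tau(\Gamma^+)\ge\tau$, so optional stopping gives $Z^+\le\mathbb E\,\Gamma^+_\tau(s_\tau)\le\xi_t$.

Optional stopping at $\min\{\tau,\tau(\Gamma)\}$ also gives $\mathbb E\,\Gamma_\tau(s_\tau)\le Z+\epsilon\Pr(\tau\le H)$. Since $\bar V-V^{\pi^t}\le\Gamma+X^t$, it follows that
$$\mathbb E\,(\bar V_\tau-V_\tau^{\pi^t})(s_\tau)\le Z+2\xi_t.\tag{C.8}$$
Evaluating (C.6) at $\tau$ now gives
$$\xi_t\le66y_t+\tfrac1{16}(Z+2\xi_t).\tag{C.9}$$

**Step 3: the widths after stopping.** Put
$$u_h=1/N+\hat v_h^t+DH(16B_h^t+F_h+2\bar w_h^t).$$
If $w_h^t\le H$, then $v_h^t\le u_h$. Otherwise $v_h^t\le(w_h^t/H)^2u_h$. In both cases $(\bar w_h^t)^2\le u_h\,(w_h^t)^2/v_h^t$. By the Cauchy–Schwarz inequality,
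$$y_t^2\le\ell_t\;\mathbb E_{\pi^t}\sum_{h\ge\tau}u_h(z_h).$$
By (B.4), $\mathbb V_hV_{h+1}\le2\mathbb V_hV^*_{h+1}+2HF_h$. So (B.6) implies
$$u_h\le1/N+2\mathbb V_hV^*_{h+1}+DH(16B_h^t+2F_h+3\bar w_h^t).$$

We bound the expected sums over $h\ge\tau$ one at a time.

- The sum of $\mathbb V_hV_{h+1}^*$ is at most $\mathcal V\Pr(\tau\le H)\le\rho\xi_t+1/N$, by (C.7).
- The sum of $B_h^t$ is at most $66Hy_t$, by (C.5).
- The sum of $F_h$ is at most $H(Z+2\xi_t)$. Indeed, $F_h(z_h)\le(\bar V_h-V_h^{\pi^t})(s_h)$, the right side is a nonnegative supermartingale, and (C.8) applies.
- The sum of $\bar w_h^t$ equals $y_t$.

Therefore
$$y_t^2\le c\,\ell_t(\rho+DH^2)\,(\xi_t+y_t+Z+1/N).$$
By the inequality of arithmetic and geometric means,
$$66y_t\le\tfrac1{16}(\xi_t+Z+1/N)+c\,\ell_t(\rho+DH^2).$$
Substituting into (C.9) and rearranging gives
$$\xi_t\le Z/4+1/N+c\,\ell_t(\rho+DH^2).$$

**Step 4: contraction across phases.** Let $S_n=\sum_t\xi_t$ in the phase of length $n$. By (B.7),
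$$S_n\le nZ/4+c\beta^2dHL(\rho+DH^2).$$
For $n=1$ we have $Z\le17H$. For $n\ge2$, the number $Z$ equals $Z^+$ of the preceding phase, so (C.7) gives $Z\le2S_{n/2}/n$. Thus
$$S_n\le\tfrac12S_{n/2}+c\beta^2dHL(\rho+DH^2).$$
Iterating this bound and using $\mathrm{reg}(\pi^t)\le\xi_t$ proves the lemma. ∎

## Appendix D: Proof of Theorem 4.6

We use a standard change of measure, as in the $\log K$ lower bound of Zhang et al. (2026). We add rare states that provide coverage but little information.

**Construction.** Put
$$m=d-3,\qquad\alpha=\sqrt{\bar{\mathcal V}}/H,\qquad q=12mH/\bar\kappa\le1/2,$$
and let $\mathcal I=\{(h,i):2\le h\le H/2,\ i\in[m]\}$. Then $mH/5\le|\mathcal I|\le mH$. The actions are $0$ and $1$. The states are $o,g,b$, together with $i$ and $i'$ for $i\in[m]$. The initial law gives mass $1/4$ to each of $o,g,b$ and mass $1/(4m)$ to each $i'$. The transitions are as follows.

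- States $g$ and $b$ are absorbing.
- State $o$ stays put with probability $1-1/H$. It moves to each $i$ with probability $(1-q)/(mH)$, and to each $i'$ with probability $q/(mH)$.
- The pair $(i,0)$ moves to $g$ or $b$ with equal probability.
- At step $h$, the pairs $(i,1)$ and $(i',a)$ move to $g$ with probability $1/2+\theta_{h,i}$, and otherwise to $b$.

Action $0$ earns $1/2$, plus $\alpha/2$ in state $g$. Action $1$ earns $1/2$ in state $i$ at step $h$ if $(h,i)\in\mathcal I$, and earns $0$ in all other cases.

Put $\epsilon_h=2\Delta/(\alpha(H-h))$. On $\mathcal I$ we have $\epsilon_h\le4\Delta/\sqrt{\bar{\mathcal V}}\le1/4$. The null instance has $\theta_{h,i}=-\epsilon_h$ on $\mathcal I$ and $\theta_{h,i}=0$ elsewhere. For each $(h,i)\in\mathcal I$, an alternative instance flips the sign of that one entry.

**Part 1.** The kernels are linear in the features $\boldsymbol\phi(s,a)=\mathbf e_s$ for $s\in\{o,g,b\}$, and
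$$\boldsymbol\phi(i,a)=\tfrac12(\mathbf e_g+\mathbf e_b)+a\,\mathbf e_i,\qquad\boldsymbol\phi(i',a)=\boldsymbol\phi(i,1).$$
These features span $\mathbb R^d$. The kernels are bilinear with a four-dimensional $\boldsymbol\psi$, whose coordinates are the indicators of $o,g,b$ and the exit distribution of $o$.

Since $V^*_{h+1}(g)-V^*_{h+1}(b)=\alpha(H-h)/2$, the positive gap at each $(h,i)\in\mathcal I$ equals $\Delta$. Everywhere else the two actions have the same transition, and action $1$ has gap at least $1/2$.

The functions $f_h=V_h^*-(H-h+1)/2$ take values in $[0,\alpha H/2]$ and satisfy $\mathbb P_hf_{h+1}(s,a)\le f_h(s)$. The argument of (3.1) gives $\mathcal V\le\alpha^2H^2/4\le\bar{\mathcal V}$.

At every step, each of $o,g,b,1',\dots,m'$ has probability at least $q/(12mH)=1/\bar\kappa$. Every $f\in\mathcal L$ attains its largest absolute value at one of these states, where it does not depend on the action. Hence $\kappa\le\bar\kappa$.

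**Part 2.** Regret is nondecreasing, so it suffices to take $K=\lceil\sqrt{\bar\kappa}\,\bar{\mathcal V}/\Delta^2\rceil$. Let $R$ be the largest expected regret over the family, and put $u=R\Delta/(\bar{\mathcal V}|\mathcal I|)$.

For $(h,i)\in\mathcal I$, state $i$ is visited at step $h$ with probability $p_h\ge1/(24mH)$, and state $i'$ with probability at most $3/\bar\kappa$. These probabilities depend on neither the policy nor the instance. Let $n_{h,i}$ count the episodes $k\le K$ with $\pi_h^k(i)=1$. Under the null instance, $\Delta\sum_{\mathcal I}p_h\mathbb E_0n_{h,i}\le R$. So some $(h,i)$ has $p_h\mathbb E_0n_{h,i}\le R/(\Delta|\mathcal I|)$.

Let $P_0$ and $P_1$ be the laws of the history under the null instance and under this alternative. Each informative transition contributes relative entropy at most $16\epsilon_h^2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_1)\le\frac{256\Delta^2}{\bar{\mathcal V}}\Big(\frac R{\Delta|\mathcal I|}+\frac{3K}{\bar\kappa}\Big)\le256u+1.$$

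The Bretagnolle–Huber inequality states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{n_{h,i}\ge K/2\}$, it gives
$$2R\ge\frac{\Delta p_hK}{2}\big(P_0(E)+P_1(E^c)\big)\ge\frac{\Delta p_hK}{4}\,e^{-256u-1}.$$
Consequently,
$$e^{257u}\ge u\,e^{256u}\ge\frac{\sqrt{\bar\kappa}}{192e\,d^2H^2}\ge\bar\kappa^{1/4}.$$
So $u\ge(\log\bar\kappa)/1028$, and therefore $R\ge c\,dH\bar{\mathcal V}\Delta^{-1}\log\bar\kappa$. ∎
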